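# The Limits of Independence Tests for Atomic Units in Partially Observed Linear Non-Gaussian Acyclic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin et al. (2024) learn linear non-Gaussian models with latent variables by grouping the variables into atomic units and testing independence. Their identifiability condition lets the members of different units interleave in the causal order. We show that independence tests can then fail completely. Every directed graph on $m$ units can be embedded in a faithful model that satisfies their condition, with disjoint latent units of size two, so that the exact covariance matrix and finitely many adaptive yes/no independence tests between linear combinations do no better than guessing. Their identification theorem therefore needs a further hypothesis.

We then measure what is missing in rounds of a stronger query, which returns all linear combinations independent of given ones. Suppose the measured pure children of the units are known, together with their loadings and the latent covariance in some basis. For disjoint units, one round recovers the graph among the units, by a trace formula. The direct effects among disjoint units of size at most $t$ take exactly $t-1$ rounds in the worst case. For overlapping units in a faithful model, the restriction of Jin et al. on overlaps is unnecessary, provided no edge joins two variables whose sets of units are strictly nested. With such edges, a causal order that the distribution determines can stay hidden for any finite number of rounds. All queries are exact and at the population level.

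## 1 Introduction

Many methods for causal discovery with latent variables share one step. They use the covariance matrix to form linear combinations of measured variables, and then test whether those combinations are independent. DirectLiNGAM (Shimizu et al., 2011) and the Generalized Independent Noise (GIN) condition (Xie et al., 2020) both work this way. The approach is attractive because it avoids overcomplete independent component analysis (ICA), on which the general identifiability theory rests (Adams et al., 2021; Dai et al., 2026).

Jin et al. (2024) apply this approach to the Partially Observed Linear Non-Gaussian Acyclic Model (PO-LiNGAM), where latent variables may occupy any position. They work with *atomic units*, which are sets of variables with enough pure children. Their Theorem 4 states that a GIN-based algorithm recovers the causal structure among the units if (a) each latent variable belongs to a unit, and (b) whenever two units overlap, neither private part influences the other.

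Their algorithm repeatedly removes a leaf unit, but conditions (a) and (b) do not ensure that one exists. One member of a unit may come early in the causal order and another late. The graph among the units can then have cycles, although the graph among the variables has none. We ask whether a better choice of tests could handle this case, and whether condition (b) is needed.

To answer these questions we distinguish a *test*, which says whether given linear combinations are independent, from a *solve*, which returns all combinations independent of given ones. The latter computes the subspace underlying the Transformed Independent Noise (TIN) condition of Dai et al. (2022). Our contributions are as follows.

a.) **Tests cannot recover the graph among units.** Under (a) and (b), with disjoint latent units of size two and no edges inside units, an arbitrary directed graph can be hidden from every algorithm that uses covariances and finitely many tests (Theorem 1).

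b.) **For disjoint units, the worst-case number of rounds of solves is determined exactly.** It is one for the graph (Theorems 1 and 2), and $t-1$ for the direct effects among units of size at most $t$ (Theorem 3). The upper bounds need no faithfulness.

c.) **Condition (b) can be replaced, but not simply deleted.** Under faithfulness, solves recover the influence between private parts if no edge joins variables whose sets of units are strictly nested (Theorem 4). Without that restriction they can fail completely (Theorem 5).

The upper bounds take as input the measured pure children of each unit, with the second-order information described in Section 2.2. The lower bounds hold even with this input. They concern algorithms built from the queries above, and do not apply to ICA or to direct use of higher cumulants.

## 2 Atomic Units and Independence Queries

### 2.1 Model definition

The *core variables* $V_1,\dots,V_n$ may be measured or latent. We number them in a causal order, which is unknown to the algorithm, and assume

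$$V_k=\sum_{j<k} b_{kj}V_j+e_k .$$

All noises in this paper are independent and non-Gaussian, with mean zero and finite positive variance.

**Definition 1** (Units and indicators). *The units are distinct nonempty subsets of $[n]$ that cover $[n]$. Each measured core variable forms a unit. Every other unit $U$ has $2|U|$ indicators, which are measured leaves with parent set $U$, each a linear function of $U$ plus its own noise. The indicators are divided into two halves, each with an invertible loading matrix. For a measured core variable, both halves consist of that variable.*

The halves are the measured surrogate sets $\mathrm{MS}_a,\mathrm{MS}_b$ of Jin et al. In all our lower bounds, the listed units are exactly the latent atomic units of their Definition 3 (Appendix B.2).

Let $\mathcal H$ be the span of the core variables, with covariance as inner product. The noises $e_1,\dots,e_n$ form an orthogonal basis. For $S\subseteq[n]$, write

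$$\langle S\rangle=\operatorname{span}\{V_k:k\in S\},\qquad E_S=\operatorname{span}\{e_k:k\in S\},$$

and let $P_S$ be the orthogonal projection onto $E_S$. Projection onto any other subspace or vector is written $\operatorname{proj}$. The *support* of a vector or subspace $Z$ of $\mathcal H$ is $\operatorname{supp}Z=\{k:e_k\not\perp Z\}$.

**Definition 2** (Unit graph and direct effects). *Let the units be disjoint. The unit graph has an arrow $U\to U'$, for $U\ne U'$, if some member of $U$ is a parent of a member of $U'$. Each vector of $\langle U\rangle$ is uniquely the sum of a vector in $\langle[n]\setminus U\rangle$ and a vector in $E_U$. The map to the first summand is the direct effect of the other units on $U$.*

This decomposition is the structural equation of $U$ after its internal edges have been solved out. Finding the direct effects on $U$ is equivalent to finding its *noise space* $E_U$.

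### 2.2 Independence queries: formulation

Write the measured vector as $\mathbf X=\Lambda R+\eta$. Here $R$ is an arbitrary basis of $\mathcal H$, called the *reference basis*, and $\eta$ collects the indicator noises. A *measured form* $c^{\mathsf T}\mathbf X$ has *core part* $c^{\mathsf T}\Lambda R$.

The *input* of an algorithm consists of the two halves of every unit and the matrices $\Lambda$, $\Sigma=\operatorname{Cov}(R)$ and $\operatorname{Cov}(\eta)$. It determines $\operatorname{Cov}(\mathbf X)$ and the subspaces $\langle U\rangle$. It does not specify the individual core variables within those subspaces.

**Remark 1** (Obtaining the input). Given the halves, $\operatorname{Cov}(\mathbf X)$ supplies the rest under a rank condition. Suppose that, for each second-half indicator $X_j$ of $U$, the measured variables other than $X_j$ and the first half of $U$ have covariance of rank $|U|$ with $U$. Using them as instruments gives the first-half form with the same core part as $X_j$. Covariances between first-half and second-half forms then give the inner product on $\mathcal H$.

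**Definition 3** (Tests, solves and rounds). *A test takes two subspaces of measured forms and reports whether they are independent. A solve takes one such subspace and returns all measured forms independent of it. A round is a finite batch of solves, chosen before any of their answers is seen.*

An algorithm may randomize and may apply any measurable computation to real numbers. It makes finitely many queries. Tests may be made adaptively at any time and do not count as rounds. The algorithm of Jin et al. uses zero rounds, since a GIN test takes its coefficients from the covariance matrix.

**Lemma 1** (Queries reveal supports). *a.) The answer to a test depends only on its arguments and on whether the supports of their core parts meet. The answer to a solve with core part $Z$ depends only on its argument, the input and $E_{\operatorname{supp}Z}$. b.) For any subspaces $Y,Z\subseteq\mathcal H$, one test decides whether their supports meet, and one solve finds $E_{\operatorname{supp}Z}$.*

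Our lower bounds do not rely on exceptional parameter values.

**Definition 4** (Generic random model). *A generic random model on a DAG is a random choice of parameters and reference basis with three properties. The edge coefficients and noise variances have a joint density. All standardized noises have one fixed continuous non-Gaussian law. The distribution is almost surely faithful.*

## 3 Structure Identification with Tests and Solves

### 3.1 Tests cannot identify the unit graph

**Theorem 1** (Any graph can be hidden from tests). *Let $m\ge2$. For each loopless directed graph $Q$ on $[m]$, there is a DAG $G_Q$ with a generic random model such that the following hold.*

*a.) All $G_Q$ have the same $4m^2-3m+1$ disjoint latent units of size two. They satisfy conditions (a) and (b) and have no edge inside a unit.*

*b.) The unit graph of $G_Q$ induces $Q$ on the first $m$ units.*

*c.) The output of any algorithm that makes no solves has the same distribution for every $Q$.*

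*In particular, such an algorithm recovers a uniformly random $Q$ with probability at most $2^{-m(m-1)}$.*

The proof rotates the two members of each unit within their plane, keeping the input and the graph fixed. We arrange that one noise term then moves through a set of directions that spans $\mathcal H$. Any nonzero vector chosen from the input almost surely involves that noise, so no two such vectors are independent.

Consequently, Theorem 4 of Jin et al. does not hold under its stated conditions alone, and no other choice of tests would make it hold. The full unit graph of $G_Q$ has cycles, even when $Q$ is acyclic. If their theorem is read as tacitly assuming an acyclic unit graph, then Theorem 1 shows that this assumption cannot be dropped.

**Example 1.** *A smaller instance hides the graph among the variables. Take units $\{L_1,L_2\}$ and $\{L_3,L_4\}$ with four indicators each. Order the latent variables as $L_1,L_3,L_2,L_4$ or as $L_3,L_1,L_4,L_2$, and include all forward edges between the units. Tests cannot tell which unit contains the root (Appendix B.5).*

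### 3.2 One round identifies the unit graph

For disjoint units, $\mathcal H$ is the direct sum of the spaces $\langle U\rangle$. Let $\pi_U$ be the projection onto $\langle U\rangle$ along the other summands. It can be computed from the input and is generally not orthogonal.

**Theorem 2** (Trace formula). *Let the units be disjoint. For every $S\subseteq[n]$ and every unit $U'$,*

$$\operatorname{tr}(P_S\,\pi_{U'})=|S\cap U'|. \tag{1}$$

*Moreover, $\langle[n]\setminus U\rangle^\perp$ has support $U\cup\operatorname{Ch}(U)$, where $\operatorname{Ch}(U)$ is the set of core children of $U$. Hence, given the input, a single round with one solve per unit determines $|\operatorname{Ch}(U)\cap U'|$ for all $U\neq U'$, and so the unit graph. Faithfulness is not needed.*

The procedure regresses each unit on all the others in $\mathcal H$, applies a solve to the residuals, and computes traces. It uses polynomially many arithmetic operations and does not search over parent sets.

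**Example 2.** *Let $L_1\to X\to L_2$, with all coefficients and noise variances equal to one, and let $U=\{X\}$ and $U'=\{L_1,L_2\}$. The residual of $X$ on $U'$ is proportional to $e_2-e_3$, so the solve gives $E_{\{2,3\}}$. We have $\pi_{U'}e_2=-e_1$ and $\pi_{U'}e_3=e_1+e_2+e_3$. The trace is $0+1$, so $X$ has exactly one child in $U'$.*

### 3.3 Direct effects need exactly $t-1$ rounds

Formula (1) counts the noises of each unit in a known space $E_S$, but it does not separate them. The following algorithm does. It stores each block $S$ only through the subspace $E_S$, and uses (1) to see which units meet $S$.

---

**Algorithm 1:** Noise spaces of disjoint units of size at most $t$

1. Start with the single block $[n]$.
2. Repeat the following round $t-1$ times.
   - For each block $S$ and each unit $U$ that meets it, put $M=P_S\pi_UP_S$.
   - Apply solves to $Z^+_{U,S}=\operatorname{im}M^n$ and $Z^-_{U,S}=\operatorname{im}(M^*)^n$, where $M^*$ is the adjoint.
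   - Split each block according to membership in the supports found.
3. Assign each block that lies within one unit to that unit.
4. In each other block $S$, use tests to find a line $Z^+_{U,S}$ that is independent of its orthogonal complement in $E_S$. Assign it to $U$, remove it from $E_S$, and repeat with the smaller block.

---

**Theorem 3** (Exact number of rounds).

*a.) Let the units be disjoint and of size at most $t$. Given the input, Algorithm 1 finds every noise space, and hence all direct effects. It uses $t-1$ rounds of at most $2n$ solves each, and $O(n^2)$ tests. Faithfulness is not needed.*

*b.) For every $t\ge2$ there is a generic random model with two disjoint latent units of size $t$, satisfying (a) and (b) and with no edge inside a unit, on which any algorithm with at most $t-2$ rounds finds either noise space with probability zero. This holds even if the algorithm is told the DAG.*

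For $t=1$ only the tests remain, and they are those of DirectLiNGAM.

**Example 3.** *Let two units alternate in the causal order, with all forward edges between them. One round separates the first and last noises from the rest. The remaining problem has the same form, with units that are smaller by one. Part b.) shows that no choice of queries makes faster progress.*

### 3.4 Overlapping atomic units

**Definition 5** (Cells). *A cell is a maximal set of core variables that belong to exactly the same units. Write $D\le C$ if every unit containing the cell $D$ also contains the cell $C$. Two distinct cells are nested if they are comparable in this order.*

**Theorem 4** (Identification without condition (b)). *Suppose the model is faithful and no edge, in either direction, joins two nested cells. Given the input, at most $n$ rounds determine $\langle C\rangle$ and $E_C$ for every cell $C$, and the directed graph among the cells. If all cells are singletons, this is the whole core DAG.*

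Nested cells lie in a common unit, so the hypothesis on edges holds whenever no edge lies inside a unit.

**Example 4.** *Jin et al. (Appendix B.1) illustrate condition (b) with units $\{L_1,L_2\}$ and $\{L_2,L_3\}$, a measured common parent, and an edge $L_1\to L_3$ that their algorithm misses. The cells $\{L_1\}$ and $\{L_3\}$ are not nested, so Theorem 4 recovers this edge.*

The hypothesis on nested cells cannot be dropped, even when the distribution contains the answer.

**Theorem 5** (An order hidden from all rounds). *Let $m\ge2$. Take latent variables $r,x_1,\dots,x_m,s$, with units $\{x_i,s\}$ for $i\in[m]$ and one further unit containing all of them. For each ordering of the $x_i$, take the complete core DAG with $r$ first and $s$ last. These $m!$ graphs satisfy condition (a), and they carry generic random models such that:*

*a.) almost surely, the distribution of $\mathbf X$ determines the ordering;*

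*b.) the output of any algorithm, with any finite number of rounds, has the same distribution for all orderings.*

## 4 Conclusions and Future Work

Once atomic units can interleave, enough pure children no longer guarantee that independence tests identify their causal structure. For disjoint units with known indicators, one round of solves recovers the unit graph, while the direct effects take $t-1$ rounds in the worst case. Under faithfulness, solves also handle overlapping units when there are no edges between nested cells.

We have not treated finite samples, or the discovery of the indicator sets when units interleave. The optimal number of rounds in Theorem 4 is also open.

## A Related Work

1.) **Independent noise conditions.** Atomic units, surrogate halves and the problem of overlap are taken from Jin et al. (2024), and the proof of Theorem 4 adapts their leaf-first strategy. The solve and its description by supports are due to Dai et al. (2022, Definition 3 and Theorem 1). Lemma 1 restates that description for our setting. The closest earlier limitation we know is their Example 3, which gives two graphs that satisfy the same GIN conditions. It has one measurement per latent variable and concerns GIN conditions only. Theorem 1 holds with the full number of pure children and against arbitrary adaptive tests of linear forms.

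2.) **Groups of variables.** Kawahara et al. (2010) and Entner and Hoyer (2012) order groups whose group-level graph is acyclic. Madaleno et al. (2026) study acyclic coarsenings of cyclic models. Grouping the variables of a DAG can itself create cycles (see Wahl et al., 2023), and Theorems 2 and 3 recover the structure within such cycles. Formula (1) is an exact counting identity, distinct from the trace method of Janzing et al. (2010).

3.) **General identifiability.** Adams et al. (2021) and Dai et al. (2026) describe what the full distribution determines. Our results concern how much of that information independence queries can reach.

## B Proofs

We use the following standard facts.

- **Darmois–Skitovich theorem** (Kagan et al., 1973). If two linear forms in independent random variables are independent, then every variable with a nonzero coefficient in both is Gaussian.
- **Gaussian faithfulness** (Spirtes et al., 2000, Theorem 3.2). Almost every linear Gaussian model on a DAG is faithful to it.
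- A real-analytic function on a connected manifold either vanishes identically or vanishes only on a null set.

### B.1 Proof of Lemma 1

By the Darmois–Skitovich theorem, two subspaces of measured forms are independent exactly when no noise occurs in both. An indicator noise occurs in a form exactly when that indicator has a nonzero coefficient. The core noises that occur are those in the support of the core part. This proves a.).

For b.), represent $Z$ by first-half forms and $Y$ by second-half forms. This is possible because the units cover $[n]$ and the loading matrices are invertible. The two representations share no indicator noise, so a test decides whether the supports meet. The second-half forms returned by a solve for $Z$ have core parts that fill exactly $E_{\operatorname{supp}Z}^{\perp}$. ∎

### B.2 Preliminaries for the lower bounds

**Lemma 2** (Constructing generic random models).

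*a.) For any finite family of DAGs, there is a continuous non-Gaussian law for the standardized noises under which almost all parameters are faithful.*

*b.) Let $G$ have disjoint latent units and no edges inside units. Suppose that the parents of any variable within any unit form an initial segment of that unit in the causal order. Let $G^+$ be $G$ with all forward edges inside units added. A model on $G^+$ whose parameters have a density can be rewritten as a model on $G$ whose parameters have a density. The noises, the spaces $\langle U\rangle$ and $\mathbf X$ are unchanged.*

*Proof.* a.) Use the law of $(N+\theta S)/\sqrt{1+\theta^2}$, where $N$ is standard normal and $S$ is an independent random sign. It is non-Gaussian for $\theta\ne0$. Every marginal density of the model is a finite mixture of nondegenerate Gaussians, so its value at a fixed point is analytic in $\theta$ and the parameters.

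Fix a d-connected triple of sets of variables. By Gaussian faithfulness, $p(x,y,z)p(z)-p(x,z)p(y,z)$ is nonzero at some point for $\theta=0$ and some parameters. At that point it is therefore nonzero for almost all $\theta$ and parameters. There are finitely many triples, so Fubini's theorem gives a suitable $\theta\neq0$.

b.) Let $B=(b_{kj})$. In every unit, replace the vector $V_U$ by $(I-B_{UU})V_U$. This removes the internal edges. For each variable outside $U$, it multiplies the row of coefficients on $U$ on the right by $(I-B_{UU})^{-1}$. That matrix is lower triangular with unit diagonal, so it acts bijectively on the rows supported on a given initial segment. Conditionally on the internal coefficients, the new parameters thus have a density on $G$. ∎

We use the law from a.) throughout.

We also check the definition of atomic units in Jin et al. In each construction, every listed unit $U$ has $2|U|$ measured leaves as pure children and neighbors or overlaps another unit. No listed unit is a union of smaller ones. Any further latent atomic unit would need at least two atomic units as pure children, d-separated by it. An indicator is a pure child only of its parent set, so the first such further unit would have to d-separate two listed units.

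This is impossible. In Theorems 3 and 5, any two listed units are adjacent or overlap. In Theorem 1, the only possible nonadjacent pairs are main units. These are joined by both $x_i\to h\leftarrow x_j$ and $x_i\to h\to y_j$, and one of the two paths is always open. Hence the listed units are exactly the latent atomic units. Condition (a) holds, and condition (b) is vacuous for disjoint units.

### B.3 Proof of Theorem 1

**Step 1: the graphs.** There are $m$ *main* units $\{x_i,y_i\}$ and one *special* unit $\{h,h'\}$. A *slot* is a pair of members of different main units, so there are $4\binom m2$ slots. Each slot has two *auxiliary* units of its own, each with a first and a second member. This makes $4m^2-3m+1$ units in all. The causal order is

$$\text{first auxiliary members},\ \ x_1,\dots,x_m,\ \ h,\ \ y_1,\dots,y_m,\ \ \text{second auxiliary members},\ \ h'.$$

Between main units, $G_Q$ has only the edges $x_i\to y_j$ for arrows $i\to j$ of $Q$. It has all other forward edges between different units. Parts a.) and b.) follow, and Lemma 2b.) applies. It therefore suffices to construct the model on $G_Q^+$.

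**Step 2: coordinates.** Give each unit a reference pair $(R,R')$ and an angle $\phi$. Its first and second members are

$$\cos\phi\,R+\sin\phi\,R',\qquad -\sin\phi\,R+\cos\phi\,R'.$$

Let $\Sigma$ be the covariance matrix of all reference variables, and let $\boldsymbol\phi$ list the angles. Regressing each member on all earlier members gives coefficients $B$ and residual variances $\Delta$. The map $(\Sigma,\boldsymbol\phi)\mapsto(B,\Delta,\boldsymbol\phi)$ is an analytic diffeomorphism. We generate the members from $(B,\Delta)$ with independent non-Gaussian noises, and obtain the reference variables by rotating back.

Write slots as $c=(p,q)$, with $p$ before $q$. Let $g_c(\Sigma,\boldsymbol\phi)$ be the coefficient of $p$ in the equation for $q$. The model lies on $G_Q^+$ when $g_c=0$ for every slot that is not an edge of $G_Q$.

**Step 3: a base point.** Take an orthonormal family consisting of $u_c,u'_c,v_c,v'_c$ for each slot $c$, a vector $\xi_p$ for each main member $p$, and two vectors $\zeta,\zeta'$. Put $w=\sum_p\xi_p$. Choose the reference vectors as follows.

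- The auxiliary units of slot $c$ have pairs $(u_c,u'_c)$ and $(v_c,v'_c)$. Call their angles $\alpha_c$ and $\beta_c$.
- The main member $p$, at angle zero, equals
$$R_p=\xi_p+\sum_{c=(p,\cdot)}(u_c+v_c)+\sum_{c=(\cdot,p)}(u'_c+v'_c).$$
- The special unit has the pair $(\zeta+\delta w,\ \zeta')$, where $\delta$ is a real number.

These vectors are linearly independent. Let $\Sigma_\delta$ be their Gram matrix. The main and auxiliary vectors span a space $\mathcal H_0$ of dimension $n-2$.

Let $\tilde R_p$ be the residual of $R_p$ on the first auxiliary members. The residuals of the two reference vectors of one main unit are orthogonal. For a slot $c=(p,q)$,

$$\langle\tilde R_p,\tilde R_q\rangle=-\tfrac12(\sin2\alpha_c+\sin2\beta_c). \tag{2}$$

Suppose $\delta=0$ and $\beta=-\alpha$. The residual planes of the main units are then orthogonal to each other and to the special unit. Hence $g=0$, whatever the other angles are.

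At $\Sigma_0$ with all angles zero, the Gram matrix of the $\tilde R_p$ is diagonal. Differentiating the regression coefficients and using (2) gives

$$\frac{\partial g_c}{\partial\beta_{c'}}=-\frac{\mathbf 1_{c=c'}}{\|\tilde R_p\|^2},\qquad c=(p,q).$$

Let $\tau$ list all angles other than the $\beta_c$. By the inverse function theorem, $(\Sigma,g,\tau)$ are analytic coordinates near this point. Restrict them to a product of small open balls, and call the ball for $\tau$ $\mathcal T$. By local uniqueness, $\beta=-\alpha$ on the slice $\Sigma=\Sigma_0$, $g=0$.

**Step 4: the noise of $h$ spans $\mathcal H$.** Let $F$ be the span of the members that precede $h$, and put $f(\tau)=\operatorname{proj}_Fw$. We first show that, on the slice $\Sigma=\Sigma_0$, $g=0$, the points $f(\tau)$ affinely span $\mathcal H_0$. Let $\mathcal D$ be the span of their differences.

The vector $w$ is orthogonal to the auxiliary units, and the residuals $\tilde x_i$ of the $x_i$ are mutually orthogonal. Thus

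$$f(\tau)=\sum_i\operatorname{proj}_{\tilde x_i}w .$$

The projection of $w$ on each residual plane is nonzero, since $\langle w,\tilde R_p\rangle=1$. When only the angle of main unit $i$ varies, the $i$th summand therefore traces a circular arc in that plane. An arc is not contained in a line. So $\mathcal D$ contains $\tilde R_p$ for every $p$ and every small $\alpha$.

Fix a slot $c=(p,q)$ and drop its subscript. With $\beta=-\alpha$, the components of $\tilde R_p$ and $\tilde R_q$ in its two auxiliary planes are, respectively,

$$\sin^2\!\alpha\,(u+v)-\sin\alpha\cos\alpha\,(u'-v'),\qquad \cos^2\!\alpha\,(u'+v')-\sin\alpha\cos\alpha\,(u-v).$$

Their other components do not depend on this angle. The functions $1$, $\sin^2\alpha$ and $\sin\alpha\cos\alpha$ are linearly independent on every interval. Hence $\mathcal D$ contains $u\pm v$ and $u'\pm v'$. It thus contains all auxiliary vectors, and then all $\xi_p$. So $\mathcal D=\mathcal H_0$.

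Choose $n-1$ values of $\tau$ at which the points $f(\tau)$ are affinely independent. We may take the special angle to be zero in each, since on this slice it does not affect $f$.

Now pass to the slice $\Sigma=\Sigma_\delta$, $g=0$. The angles $\beta$ depend continuously on $\delta$, so the points remain affinely independent for some small $\delta\neq0$. At these values of $\tau$, the noise of $h$ is

$$e_h=h-\operatorname{proj}_Fh=\zeta+\delta\,(w-f(\tau)).$$

These $n-1$ vectors form a basis of $\mathcal H_0\oplus\mathbb R\zeta$. One further value of $\tau$, with a small nonzero special angle, gives $e_h$ a nonzero component along $\zeta'$.

We now have $n$ values of $\tau$ at which the vectors $e_h$, written in reference coordinates, form a basis. By continuity they still do so for all $(\Sigma,g)$ in a product $\mathcal O\times\mathcal B$ of small balls centered at $(\Sigma_\delta,0)$. For every such $(\Sigma,g)$ and every $z\ne0$, the analytic function $\tau\mapsto\langle z,e_h\rangle$ is therefore not identically zero. Consequently,

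$$\langle z,e_h\rangle\ne0\quad\text{for almost every }\tau\in\mathcal T. \tag{3}$$

**Step 5: the random model.** Make the following choices independently.

- Draw $\Sigma$ uniformly from $\mathcal O$, and $\tau$ uniformly from $\mathcal T$.
- Draw $g$ uniformly from the slice of $\mathcal B$ on which the non-edges of $G_Q$ have coefficient zero.
- Draw the indicator loadings on the reference pairs, and the indicator noise variances, from fixed densities.

The constraints on $g$ define a coordinate subspace in the chart $(B,\Delta,\boldsymbol\phi)$. Having a density on it is preserved by a change of chart. The loadings on the members are rotations of the reference loadings. So the parameters have a density on $G_Q^+$, and Lemma 2 gives a generic random model on $G_Q$. The distribution of the input does not depend on $Q$.

Run the algorithm against a substitute oracle, which answers as if any two nonzero core parts had intersecting supports. By Lemma 1a.), this run depends only on the input and the algorithm's random choices. Condition on these and on $g$. By (3), almost surely every nonzero core part queried in the run has $h$ in its support. The true oracle then gives the same answers, so the true run equals the substitute run. Its output distribution does not depend on $Q$. ∎

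### B.4 Proof of Theorem 2

Let $F_k=\operatorname{span}(V_1,\dots,V_k)=\operatorname{span}(e_1,\dots,e_k)$. Since $\pi_UV_k=\mathbf 1_{k\in U}V_k$, the map $\pi_U$ preserves each $F_k$. Since also $e_k-V_k\in F_{k-1}$, we have

$$\pi_Ue_k\in\mathbf 1_{k\in U}\,e_k+F_{k-1}. \tag{4}$$

Thus $\pi_U$ is triangular in the noise basis, with diagonal entries $\mathbf 1_{k\in U}$. In that basis $P_S$ is diagonal, with entries $\mathbf 1_{k\in S}$. This proves (1).

Next, $k$ lies outside the support of $\langle[n]\setminus U\rangle^\perp$ exactly when $e_k\in\langle[n]\setminus U\rangle$. As $e_k=V_k-\sum_jb_{kj}V_j$, this holds exactly when neither $k$ nor any parent of $k$ belongs to $U$. The support is therefore $U\cup\operatorname{Ch}(U)$. Lemma 1b.) supplies its noise space, and (1) gives the counts. ∎

### B.5 Proof of Theorem 3

**Part a.)** Fix any set $S$ and a unit $U$ that meets it. By (4), $M=P_S\pi_UP_S$ is triangular in the noise basis. Its diagonal is one on $S\cap U$ and zero elsewhere. Hence $M^n$ has rank $|S\cap U|$.

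For $j\in S\cap U$, the vector $M^ne_j$ equals $e_j$ plus earlier noises from $S$. These vectors are linearly independent, so they span $Z^+_{U,S}$. The adjoint is triangular in the opposite direction, and the same reasoning applies to it. Therefore

$$\begin{aligned}
S\cap U&\subseteq\operatorname{supp}Z^+_{U,S}\subseteq\{k\in S:k\le\max(S\cap U)\},\\
S\cap U&\subseteq\operatorname{supp}Z^-_{U,S}\subseteq\{k\in S:k\ge\min(S\cap U)\}.
\end{aligned}\tag{5}$$

The blocks can be split using intersections and orthogonal complements, because all the returned spaces are spanned by noises. At most $n$ pairs of a block and a unit meet, so a round has at most $2n$ solves.

Suppose a round splits off from $S$ a block $S'$ that meets two units $U\ne U'$. By the left inclusions in (5), $S'$ meets all four supports associated with $U$ and $U'$. It therefore lies in all four. By the right inclusions, each $k\in S'$ satisfies

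$$\max\{\min(S\cap U),\min(S\cap U')\}\le k\le\min\{\max(S\cap U),\max(S\cap U')\}.$$

Both the earliest and the latest element of $S\cap(U\cup U')$ are thus excluded, and

$$|S'\cap(U\cup U')|\le|S\cap(U\cup U')|-2 .$$

Initially $|U\cup U'|\le2t$. After $t-1$ rounds, a block that meets both units has at most two elements in their union. So every block either lies within one unit or meets each unit at most once.

In a block of the second kind, each $Z^+_{U,S}$ is a line. It is spanned by $e_j$ plus earlier noises, where $S\cap U=\{j\}$. A line in $E_S$ is independent of its orthogonal complement in $E_S$ exactly when its support is a singleton. Indeed, a support with two or more elements also supports a nonzero vector orthogonal to the line.

A line that passes the test is therefore $\mathbb Re_j$, and the line of the earliest element of $S$ always passes. Step 4 thus assigns every remaining noise correctly, using $O(n^2)$ tests. ∎

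For part b.) we need a lemma. A *complete flag* in a $d$-dimensional space $A$ is a chain $A^0\subset\dots\subset A^d$ of subspaces with $\dim A^i=i$.

**Lemma 3** (Alternating flags). *Let $A\oplus A'$ be an inner product space, with $\dim A=\dim A'=d\ge2$ and with a nonsingular inner-product pairing between $A$ and $A'$. Draw complete flags in $A$ and $A'$ from a joint density. Interleave them alternately, and let $e_1,\dots,e_{2d}$ be the resulting Gram–Schmidt directions. For each fixed $z\ne0$, almost surely $\langle z,e_k\rangle\ne0$ for all $2\le k\le2d-1$.*

*Proof.* The function $\|\operatorname{proj}_{e_k}z\|^2$ is analytic on the connected manifold of pairs of flags. It suffices to show that the possible directions $e_k$ span the whole space.

After exchanging the names if necessary, step $k$ enlarges $A^i\oplus A'^j$ to $A^i\oplus A'^{j+1}$, where $1\le i\le d-1$ and $0\le j\le d-1$. Take any nonzero $a\in A$ and $b\in A'$, and put $v=b-\operatorname{proj}_ab$. Then $v\perp a$ and $\langle v,b\rangle=\|v\|^2>0$. We can therefore choose flags with

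$$a\in A^i\subseteq A\cap v^\perp,\qquad A'^j\subseteq A'\cap v^\perp,\qquad A'^{j+1}=A'^j\oplus\mathbb Rb .$$

For these flags, $e_k$ is proportional to $v$.

Suppose $z$ is orthogonal to all such $v$. Since $d\geq2$, we can take $a\perp b$, which gives $z\perp A'$. It follows that $\langle z,a\rangle\langle a,b\rangle=0$ for all $a$ and $b$. The pairing is nonsingular, so $z\perp A$ as well. Hence $z=0$. ∎

**Part b.)** Use the DAG of Example 3, with units $U,U'$ of size $t$. Draw $\Sigma$, the reference loadings and the indicator noise variances independently from fixed densities. Obtain the members of each unit from its $t$ reference variables by an independent matrix with standard normal entries. Define the structural parameters by successive regression, as in Appendix B.3. Given the two matrices, the parameters have a density on the complete core DAG. Lemma 2 then yields a generic random model with no edges inside units.

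Let $\mathcal I_r$ denote the following information: the input, the algorithm's random choices, and the spaces $F_k$ for $k\le r$ and $k\ge2t-r$. It determines the directions of the first $r$ and last $r$ noises. It also determines the middle space $\mathcal M_r=F_{2t-r}\cap F_r^\perp$.

Let $A,A'$ be the projections onto $\mathcal M_r$ of $\langle U\rangle\cap F_{2t-r}$ and $\langle U'\rangle\cap F_{2t-r}$. They have dimension $t-r$ and direct sum $\mathcal M_r$. The original flags of the two units are independent and uniform in reference coordinates. Given $\mathcal I_r$, their unrevealed parts therefore induce flags in $A$ and $A'$ with a joint density.

The pairing between $A$ and $A'$ is almost surely nonsingular. To see this, write its determinant in the bases given by the projected members. It is a polynomial in the parameters of the complete core DAG. It is nonzero when the only edges are $r+1\to r+2$, $r+3\to r+4$, and so on through the middle positions.

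For $r\le t-2$, Lemma 3 now applies conditionally on $\mathcal I_r$ and gives the following property.

> $(*)$ Let $Z$ be a subspace determined by $\mathcal I_r$. Almost surely, either $Z\perp\mathcal M_r$, or $\operatorname{supp}Z$ contains all of $r+2,\dots,2t-r-1$.

Suppose that everything the algorithm has seen up to the end of round $r\le t-2$ is almost surely determined by $\mathcal I_r$. This holds for $r=0$.

Consider the next test. The information $\mathcal I_r$ determines whether its two supports meet outside the middle positions. By $(*)$, they meet in the middle positions exactly when neither core part is orthogonal to $\mathcal M_r$. So the answer is determined by $\mathcal I_r$, and by induction so are the answers to all tests before the next round.

For a solve in round $r+1$, property $(*)$ determines the support at positions $r+2,\dots,2t-r-1$: it contains all of them or none. The directions of all other noises are part of $\mathcal I_{r+1}$. So the answer is determined by $\mathcal I_{r+1}$.

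It follows that the output of an algorithm with at most $t-2$ rounds is almost surely determined by $\mathcal I_{t-2}$. Let $\hat E$ be its proposed noise space for $U$, and put $Z=\hat E^\perp\cap\mathcal M_{t-2}$. If $\hat E=E_U$, then $Z$ is nonzero and its support avoids $U$. But by $(*)$, a nonzero $Z$ almost surely has positions $t$ and $t+1$ in its support, and one of these belongs to $U$. So $\hat E=E_U$ has probability zero. The same holds for $U'$. ∎

For Example 1, take $t=2$ and $r=0$. Both orders give the same distribution of the input. By $(*)$, in both orders any two nonzero core parts chosen from the input almost surely have intersecting supports. The substitute-oracle argument of Appendix B.3 then applies.

### B.6 Proof of Theorem 4

Each $\langle U\rangle$ is spanned by a subset of the basis $V$. Sums and intersections of these spaces therefore correspond to unions and intersections of units. By inclusion–exclusion, the input determines which cells are nonempty and which units contain them.

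For a cell $C$, let $O_C$ be the union of the units that do not contain $C$. The space $\langle O_C\rangle$ is known. The complement of $O_C$ is the union of the cells $D\le C$.

Faithfulness implies that $\operatorname{supp}V_i$ is the set of ancestors of $i$, including $i$. Indeed, suppose $e_j$ were absent from $V_i$ for a proper ancestor $j$. Then $e_j$ would be independent of $V_i$ and the parents of $j$ jointly. So $V_j$ and $V_i$ would be independent given those parents, although a directed path from $j$ to $i$ is open.

**Noise spaces.** We maintain a known space $E_K$, where $K$ is closed under taking ancestors. Start with $K=[n]$. For such a set, $E_K=\langle K\rangle$, so we can compute $\langle O_C\cap K\rangle=\langle O_C\rangle\cap E_K$.

In one round, apply a solve to this space for every cell $C$. Taking complements in $E_K$ gives $E_{T_C}$, where

$$T_C=\{i\in K: i\text{ is not an ancestor of any member of }O_C\cap K\}.$$

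Every member of $T_C$ lies in a cell $D\le C$, and its children in $K$ also lie in $T_C$. A sink of $K$ that lies in a cell $D$ belongs to $T_D$. We can therefore choose a minimal cell $C$ among those with $T_C\ne\emptyset$.

We claim that $T_C\subseteq C$, and argue backwards along the causal order. Let $i\in T_C$ lie in the cell $D\le C$.

- If $i$ is a sink of $K$, then $T_D\neq\emptyset$, and minimality gives $D=C$.
- Otherwise $i$ has a child in $T_C$, which lies in $C$ by induction. No edge joins nested cells, so again $D=C$.

Assign $E_{T_C}$ to $C$, and replace $K$ by $K\setminus T_C$. The new set is still closed under taking ancestors. After at most $n$ rounds, every $E_C$ is known.

**Spans and edges.** Let $V_1^*,\dots,V_n^*$ be the basis of $\mathcal H$ dual to $V$, and put $W=I-B$. Then $\langle e_k,V_j^*\rangle=W_{kj}$. Fix a cell $C$, and let $J$ be the union of the cells strictly below it. We have

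$$\langle O_C\rangle^\perp=\operatorname{span}\{V_j^*:j\in J\cup C\}.$$

A vector $\sum_j z_jV_j^*$ in this space is orthogonal to $E_J$ exactly when $W_{JJ}z_J+W_{JC}z_C=0$. The hypothesis gives $W_{JC}=0$, and $W_{JJ}$ is triangular with unit diagonal. The condition is therefore $z_J=0$. This identifies

$$C^*:=\operatorname{span}\{V_j^*:j\in C\}=\langle O_C\rangle^\perp\cap E_J^\perp .$$

Finally, $\langle C\rangle$ is the orthogonal complement of $\sum_{D\ne C}D^*$. There is an edge from $C$ to another cell $D$ exactly when $C^*\not\perp E_D$. ∎

### B.7 Proof of Theorem 5

Take reference variables $R_r,R_1,\dots,R_m,R_s$, and set

$$s=R_s,\qquad x_i=R_i+c_iR_s,\qquad r=R_r+\gamma_sR_s+\sum_i\gamma_iR_i ,$$

where the entries of $c$ and $\gamma$ are independent standard normal variables. The span of each unit does not depend on $(c,\gamma)$. Draw the input independently from a fixed density, and define the structural parameters by successive regression in the chosen order. Given $(c,\gamma)$, the parameters have a density. Lemma 2a.) gives a generic random model.

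**Part a.)** Suppose $x_i$ is the $k$th of the $x$'s. Its support has size $k+1$. We show that this is the smallest support of a nonzero vector in the span of $\{x_i,s\}$.

Consider $\lambda x_i+\mu s$ with $\mu\ne0$. Its support contains the $m+1-k$ positions after $x_i$. Almost surely, at most one of the other $k+1$ noises can cancel. To see this, take two of their positions $j<l$, and consider the determinant of their total effects on $(x_i,s)$. It is a nonzero polynomial in the coefficients, as one sees by keeping only the edge $j\to s$ and, unless $l$ is $x_i$, the edge $l\to x_i$. The support therefore has size at least $m+1\ge k+1$.

The distribution of $\mathbf X$ determines these support sizes. For a first-half form, the size is the codimension of the space of second-half forms independent of it. So the distribution determines $k$ for each $i$.

**Part b.)** Fix $\Sigma$, a vector $z$, and a core variable $v$. Suppose $\langle z,e_v\rangle=0$ for all $(c,\gamma)$. We show that $z=0$. For $v=r$ this is immediate, since the possible vectors $r$ span $\mathcal H$.

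Otherwise, fix $c$ and let $L$ be the span of the $x$'s that precede $v$. Let $\tilde v$ and $\tilde r$ be the projections of $v$ and $r$ onto $L^\perp$. Then $\tilde v\ne0$ and

$$e_v=\tilde v-\operatorname{proj}_{\tilde r}\tilde v .$$

As $\gamma$ varies, the direction of $\tilde r$ covers a dense set of lines in $L^\perp$. By continuity, $z\perp\tilde v-\operatorname{proj}_\ell\tilde v$ for every line $\ell\subseteq L^\perp$.

Since $\dim L^\perp\ge2$, we may take $\ell\perp\tilde v$, which gives $z\perp\tilde v$. It follows that $z$ is orthogonal to every line in $L^\perp$ that is not orthogonal to $\tilde v$. These lines span $L^\perp$, so $z\in L$.

This holds for every $c$. The reference coordinates of $z$ thus vanish except possibly at $s$ and at the preceding indices $i$. They also satisfy $z_s=\sum_iz_ic_i$ for every $c$. Hence $z=0$.

By analyticity, every fixed nonzero vector almost surely has full support. Run the algorithm against a substitute oracle that assigns full support to every nonzero core part. By Lemma 1a.), this run depends only on the input and the algorithm's random choices. It almost surely equals the true run, and its distribution does not depend on the ordering. ∎
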